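\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\title{Averaging Can Destabilize Federated Stochastic Approximation under Markov Noise: Sharp Slowdown Bounds and Applications in Off-Policy TD-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated stochastic approximation, in which $N$ agents average their iterates every $K$ steps, is known to have a linear speedup under Markov noise if the step size is small enough. For $n$-step off-policy TD-learning, the known condition makes the step size exponentially small in $n$. In this paper, we determine how far it can be relaxed, and find that more agents can force smaller steps. We first consider operators that contract on average. They are stable at every step size if $N=1$, if $K=1$, or if the noise is i.i.d. Otherwise, averaging multiplies the contraction factor, in the worst case, by an explicit constant of order $N^{1-1/K}$. For fixed $K\ge2$, the worst-case convergence time at the best step size is $\exp(\Theta(N^{1-1/K}))$. We then show that federated off-policy TD-learning attains this bound with two states, one feature and identical agents. On this example, with effective horizon $H$, one agent converges in $O(H)$ steps, while $O(H^4)$ agents need $2^{\Omega(H)}$ steps. Finally, for a fixed discount factor and a fixed bound on the importance ratios, we show that the critical step size over all problems is a power of $N$, and we find its exact exponent.
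\end{abstract}

\section{Introduction}

Stochastic approximation (SA) \cite{RM} computes the fixed point of an operator from noisy evaluations. Temporal difference (TD) learning is a standard example. Its samples come from one trajectory, so the noise is Markovian \cite{TVR,SY}.

In federated SA, each of $N$ agents runs the recursion on its own trajectory, and a server averages the iterates every $K$ steps. Khodadadian, Sharma, Joshi and Maguluri \cite{KSJM} proved that with step size $\alpha$, the leading term of the mean-squared error is $\tilde O(\alpha/N)$. This gives a linear speedup for TD-learning and $Q$-learning. Their theorem needs a small step size. One of its conditions is $\alpha(K-1)A_1=O(1)$, where $A_1$ bounds the Lipschitz constant of every sampled operator. For $n$-step off-policy TD-learning with discount factor $\gamma$ and importance ratios at most $I$, the constant $A_1$ can be of order $(\gamma I)^n$. Moreover, their result with function approximation asks for large $n$. The guarantee therefore starts only after exponentially many steps, however many agents take part.

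This condition could be an artifact of the analysis. Large importance weights are rare, a single agent can absorb them on a typical sample path, and averaging reduces noise. One might even hope that the step size can grow with $N$. \emph{We show that the stable range of step sizes can instead shrink with $N$, and we determine how fast.} The effect needs local steps, averaging and Markov noise together. It does not need heterogeneity.

The contributions and the organization of the paper are as follows.
\begin{itemize}
\item In Section \ref{sec:general}, we study operators that contract on average with factor $\gamma_c$. We give an explicit $\Gamma(N,K)\asymp N^{1-1/K}$ such that a step-size condition free of $A_1$ exists if $\gamma_c\Gamma<1$, and does not exist if $\gamma_c\Gamma>1$. We then show that the worst-case convergence time at the best step size is $\exp(\Theta(N^{1-1/K}))$.
\item In Section \ref{sec:example}, we construct a two-state problem for the federated off-policy TD-learning algorithm of \cite{KSJM}. Each agent alone is stable at every step size. With $\mathrm{poly}(H)$ or more agents, where $H=1/(1-\gamma)$, the algorithm diverges almost surely unless the step size is exponentially small. Decreasing step sizes do not avoid the exponential delay.
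\item In Section \ref{sec:sharp}, we prove a stability condition for general problems that does not depend on $n$. It has the form $\alpha\lesssim N^{-\vartheta}$ with an explicit $\vartheta=\vartheta(\gamma,I,K)$, and this exponent is optimal.
\item Section \ref{sec:sketch} outlines the proofs, which are given in full in the appendices.
\end{itemize}

\section{Related Work}

\textbf{Federated SA and reinforcement learning.} The guarantees of \cite{KSJM} have been sharpened for $Q$-learning \cite{WJC}, and algorithms that remove the heterogeneity bias were given in \cite{SCAFF,ZHM}. These works assume uniformly Lipschitz sampled operators. Known lower bounds show that infrequent communication or heterogeneity can remove the benefit of collaboration \cite{WBSS,GYM,SC,WYS}. In particular, Salgia and Chi \cite{SC} show that federated $Q$-learning gains nothing over one agent if it communicates too rarely. Our bounds show that collaboration among identical agents can be exponentially slower than one agent, even with communication at every second step.

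\textbf{Stability of single-node SA.} In the classical counterexamples for off-policy TD-learning \cite{Baird,TVR}, the expected update is unstable. Taking $n$ large removes this cause \cite{CKM}, and in our examples the expected update is a contraction. Contraction on average is a classical condition for iterated random maps \cite{Brandt,DF}. Moment stability under Markov noise is studied in \cite{DMNSW}. For independent data, \cite{GHSYZ} shows that decentralization can change the tail index of SGD.

\textbf{Growth caused by averaging.} The qualitative mechanism is known in population biology. Dispersal among independent habitats raises the long-run growth rate \cite{MJK}, which is the content of our Lemma \ref{lem:mono}. Habitats in which a population would die out can sustain it once they are coupled \cite{JY,Katriel}, and temporal correlation strengthens this ``inflationary effect'' \cite{RHB,Schreiber}. Our contribution is to find the worst case of this effect as a function of $N$ and $K$, and to show that overlapping importance weights attain it. We are not aware of earlier results of either kind.

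\section{Federated Stochastic Approximation with Markovian Noise}\label{sec:general}

\subsection{Setting}

We study the algorithm called FeGSAM in \cite{KSJM}. All agents start at $\theta_0\in\mathbb R^d$, and agent $i$ updates
\begin{equation}\label{eq:alg}
\theta^i_{t+1}=\theta^i_t+\alpha\big(G^i(\theta^i_t,y^i_t)-\theta^i_t+b^i(y^i_t)\big).
\end{equation}
Round $r$ consists of the steps $t=rK,\dots,rK+K-1$. At the end of a round, every iterate is replaced by the average of the $N$ iterates. We write $\theta_t=\avg\theta^i_t$. Throughout, step sizes lie in $(0,1/2]$ and logarithms are natural.

\begin{assumption}\label{ass:noise}
The processes $(y^i_t)_{t\ge0}$ are independent, stationary, irreducible and aperiodic finite Markov chains.
\end{assumption}

Let $F_r$ be the random map from $\theta_0$ to $\theta_{rK}$. By Kingman's subadditive ergodic theorem \cite{Kingman}, almost surely
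\begin{equation}\label{eq:lambda}
\lambda:=\lim_{r\to\infty}\frac{\log\Lip(F_r)}{rK}=\inf_{r\ge1}\frac{\E\log\Lip(F_r)}{rK}.
\end{equation}
We call the algorithm \emph{stable} if $\lambda<0$ and \emph{unstable} if $\lambda>0$. A stable algorithm forgets its initial point on the time scale $1/|\lambda|$, which we call its convergence time. The exponent $\lambda$ is the pathwise counterpart of the geometric rate in the bias term of \cite{KSJM}. If \eqref{eq:alg} is scalar and linear with $b^i=0$, instability means that $|\theta_t|\to\infty$ almost surely for every $\theta_0\ne0$.

In this section we also impose the following condition.

\begin{assumption}\label{ass:contr}
In some fixed norm, $G^i(\cdot,y)$ is $L^i(y)$-Lipschitz, and $\E L^i(y^i_0)\le\gamma_c<1$ for all $i$.
\end{assumption}

Assumption \ref{ass:contr} implies that the expected operators are $\gamma_c$-contractions. The constant $A_1=\max_{i,y}L^i(y)$ is finite but may be large. All our hard instances are scalar and linear, have identical agents, and satisfy the assumptions that \cite{KSJM} places on the operators and the noise.

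\subsection{Main result}

Define
\begin{equation}\label{eq:psi}
\psi(w)=\frac NK\log\Big(1+\frac{(1+w)^K-1}{N}\Big),\qquad \Gamma(N,K)=\sup_{w>0}\frac{\psi(w)}{w}.
\end{equation}
The first theorem says that, in the worst case, federation replaces $\gamma_c$ by $\gamma_c\Gamma$.

\begin{theorem}\label{thm:gamma}
Under Assumptions \ref{ass:noise} and \ref{ass:contr}, the following hold.
\begin{enumerate}
\item If $N=1$, or $K=1$, or every $(y^i_t)_t$ is i.i.d., then $\lambda\le-(1-\gamma_c)\alpha$ for every $\alpha$.
\item In general, $\lambda\le-\alpha+\gamma_c\Gamma\alpha/(1-\alpha)$. Hence, if $\gamma_c\Gamma<1$, every instance is stable for $\alpha<1-\gamma_c\Gamma$.
\item If $\gamma_c\Gamma>1$, then for every sufficiently small $\alpha$ there is an unstable instance. Its chains have two states, and their mixing time is bounded independently of $\alpha$.
\item We have $N^{1-1/K}/e\le\Gamma\le N^{1-1/K}$. Moreover, $\Gamma>1$ if and only if $(N-1)(K-1)\ge2$.
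\end{enumerate}
\end{theorem}

Thus three agents with two local steps, or two agents with three, can already destabilize the recursion. In part 3 the instance depends on $\alpha$, so one could hope to escape by tuning $\alpha$ to the instance. The next theorem determines what tuning can achieve.

\begin{theorem}\label{thm:slow}
Let $K\ge2$.
\begin{enumerate}
\item Every instance satisfying Assumptions \ref{ass:noise} and \ref{ass:contr} has a step size for which
\[
\lambda\le-\frac{(1-\gamma_c)^2}{4}\exp\Big(-\frac{4(4+\log K)}{1-\gamma_c}\,N^{1-1/K}\Big).
\]
\item There are universal constants $c,C>0$ with the following property. If $N^{1-1/K}\ge CK$, there is an instance with $\gamma_c=3/4$ for which
\[
\lambda\ge-C\exp\big(-cN^{1-1/K}\big)\qquad\text{for every }\alpha\in(0,1/2].
\]
\end{enumerate}
\end{theorem}

For $\gamma_c=3/4$ and fixed $K\ge2$, the worst-case convergence time at the best step size is therefore $\exp(\Theta(N^{1-1/K}))$. For $K=2$ it is $\exp(\Theta(\sqrt N))$. With one agent, with $K=1$, or with i.i.d.\ noise, it is at most $8$. The instance in part 2 is a TD-learning problem, which we describe next.

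\section{Off-Policy Federated TD-Learning with Function Approximation}\label{sec:td}

Consider a finite Markov decision process with discount factor $\gamma$, rewards $\mathcal R$, features $\phi(s)\in\mathbb R^d$ and a target policy $\pi$. Agent $i$ follows a behavior policy $\pi^i$ with $\pi(a|s)\le I\pi^i(a|s)$, where $I>1$. The trajectories are independent, stationary, irreducible and aperiodic. Write $\rho^i_t=\pi(A^i_t|S^i_t)/\pi^i(A^i_t|S^i_t)$. The local step of federated $n$-step off-policy TD-learning \cite[Section 7]{KSJM} is
\begin{equation}\label{eq:td}
v^i_{t+1}=v^i_t+\alpha\,\phi(S^i_t)\sum_{l=t}^{t+n-1}\gamma^{l-t}\Big(\prod_{j=t}^{l}\rho^i_j\Big)\Big(\mathcal R(S^i_l,A^i_l)+\gamma\phi(S^i_{l+1})^\top v^i_t-\phi(S^i_l)^\top v^i_t\Big).
\end{equation}
This is \eqref{eq:alg} with $y^i_t=(S^i_t,A^i_t,\dots,S^i_{t+n})$, and Assumption \ref{ass:noise} holds. The exponent $\lambda$ does not depend on the rewards. We write $v_t=\avg v^i_t$.

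\subsection{A two-state example}\label{sec:example}

\begin{example}\label{ex}
Fix $\gamma$, $I$ and $n\ge8$. The states are $0$ and $1$, and the single feature is $\phi(s)=s$. The state flips with probability $1/n$ at each step, whatever the action. There are two actions. In state $1$, the target and behavior policies are both uniform. In state $0$, the target policy plays the first action, and the behavior policy plays it with probability $1/I$. All agents use this behavior policy.
\end{example}

Let $W^i_t=\prod_{j=t}^{t+n-1}\rho^i_j$. Since $\rho^i_l=1$ whenever $\phi(S^i_l)\neq0$, the feature terms in \eqref{eq:td} telescope. For $\mathcal R\equiv0$, the solution is $v^\pi=0$ and the local step is
\begin{equation}\label{eq:L}
v^i_{t+1}=(1-\alpha+\alpha L^i_t)\,v^i_t,\qquad L^i_t=1-S^i_t+\gamma^nW^i_tS^i_tS^i_{t+n}\ \ge0.
\end{equation}
Given the states, $W^i_t$ has mean one. Hence Assumption \ref{ass:contr} holds with $\gamma_c=(1+\gamma^n)/2$. By Theorem \ref{thm:gamma}, the algorithm is stable at every step size if $N=1$ or $K=1$. The same is true if the windows $y^i_t$ are replaced by independent copies.

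\begin{theorem}\label{thm:const}
In Example \ref{ex}, let $2\le K\le n/4$, and let the integers $\bar g\in[1,n-K]$ and $N_0$ satisfy
\[
N_0^{1-1/K}\ge\frac{44\,I\,n^2\gamma^{-n}}{n-K-\bar g+1}.
\]
Put $\alpha_*=eN_0^{1/K}\gamma^{-n}I^{-\bar g}$. For every $N\ge N_0$, the algorithm is unstable for all $\alpha\in[\alpha_*,1/2]$, and $\lambda\ge-2\alpha_*$ for all $\alpha\in(0,1/2]$.
\end{theorem}

For instance, take $\gamma^n=1/2$, $I=2$, $K=2$ and $\bar g=\lfloor n/2\rfloor$. Then $O(n^2)$ agents make every step size above $O(n2^{-n/2})$ unstable.

\begin{remark}
The divergence does not depend on zero rewards. Take $\mathcal R\equiv1$ and the initialization $v_0=0$ of \cite{KSJM}. The rewards add a nonnegative term to \eqref{eq:L}, which is positive whenever $S^i_t=1$. So $v_t\to\infty$ almost surely when $\lambda>0$.
\end{remark}

The next result holds in finite time. It allows every synchronization period $K\ge2$, and step sizes $\alpha_t$ that decrease with time.

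\begin{theorem}\label{thm:finite}
In Example \ref{ex}, let $\mathcal R\equiv0$ and $v_0=1$. Put
\[
N_0=\big\lceil(2700\,I\,n^2\gamma^{-n})^2\big\rceil,\qquad\alpha_*=e\sqrt{N_0}\,\gamma^{-n}I^{-\lfloor n/2\rfloor}.
\]
Let $K\ge2$ and $N\ge N_0$, and let $(\alpha_t)$ be a deterministic non-increasing sequence with $\alpha_0\le1/(6n+2K)$. Then for every $\delta\in(0,1)$,
\[
\PP\big(v_t\ge e^{-3}\delta\ \text{ for all }t\le1/\alpha_*\big)\ge1-\delta .
\]
If moreover $\alpha_t\equiv\alpha\ge\alpha_*$, then $\lambda\ge\alpha$.
\end{theorem}

The bound holds for all these times simultaneously. It therefore applies to the randomly chosen iterate returned in \cite{KSJM}, and to any convex combination of iterates.

\begin{corollary}\label{cor}
In Example \ref{ex}, let $I=2$, $\gamma\ge1/2$, $H=1/(1-\gamma)$, $n=\lceil5H\rceil$, $\mathcal R\equiv0$ and $v_0=1$. There are universal constants $c,C>0$ for which the following hold.
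\begin{enumerate}
\item If $N=1$ or $K=1$, the step size $\alpha$ is constant, and $T\ge\max\{80n,\,8\alpha^{-1}\log(1/\epsilon)\}$, then $|v_T|\le\epsilon$ with probability at least $0.9$. For $K=1$ we also have $\lim_{N\to\infty}\E v_T^2\le e^{-\alpha T/2}$.
\item If $K\ge2$ and $N\ge CH^4$, then for every schedule allowed in Theorem \ref{thm:finite}, with probability at least $0.9$ we have $v_t\ge1/250$ for all $t\le c\,4^H$.
\end{enumerate}
\end{corollary}

With $K=2$ and $\alpha=1/(6n+4)$, one agent needs $O(H\log(1/\epsilon))$ steps, while the federation needs exponentially many. Part 2 also bounds the mean-squared error from below. So the exponential waiting time in \cite{KSJM} cannot be removed by any number of agents when $K\ge2$, although on this example it can when $K=1$.

\subsection{The critical step size for general problems}\label{sec:sharp}

We now fix $\gamma$ and $I$, and ask which step sizes are safe for all problems and all large $n$. Assumption \ref{ass:contr} need not hold here. Define
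\[
\kappa=\frac{\log I}{\log(\gamma I)}\quad(\kappa=\infty\text{ if }\gamma I\le1),\qquad\vartheta(p)=\frac{(K-p)_+}{K(p-1)}.
\]
The discounted importance weights have $p$-th moments bounded uniformly in $n$ for $p<\kappa$.

\begin{assumption}\label{ass:mdp}
We have $\|\phi(s)\|_2\le1$ for all $s$. For each agent, the stationary distribution $\mu^i$ satisfies $\Sigma_i:=\E_{\mu^i}[\phi\phi^\top]\succeq\omega\Id$ with $\omega>0$. From any initial state, the law of $S^i_t$ is within $2^{-\lfloor t/\tau\rfloor}$ of $\mu^i$ in total variation, for an integer $\tau\ge1$. Finally, $\gamma^n\le\omega/2$.
\end{assumption}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item For every $p\in(1,\kappa)$ there is $c=c(\gamma,I,\omega,p)>0$ such that, under Assumption \ref{ass:mdp} and for all $N$, $K$ and $n$,
\[
\alpha(K+\tau)\le c\,N^{-\vartheta(p)}\quad\Longrightarrow\quad\lambda\le-\alpha\omega/8 .
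\]
\item Suppose $K>\kappa$. For all large $N$, there is a problem satisfying Assumption \ref{ass:mdp}, with $\omega=1/2$ and $n,\tau=O(\log N)$, that is unstable for every
\[
\alpha\in\big[\,C\,N^{-\vartheta(\kappa)}(\log N)^{2/(\kappa-1)},\ 1/2\,\big].
\]
Here $C$ and the implied constants depend only on $\gamma$, $I$ and $K$.
\end{enumerate}
\end{theorem}

Letting $p\uparrow\kappa$ shows that the critical step size is $N^{-\vartheta(\kappa)+o(1)}$. There is a transition at $K=\kappa$. Below it, a step size independent of $N$ and $n$ is safe. Above it, the step size must decay polynomially in $N$. For $I=2$ and $K=2$, the exponent is about $2.3$ at $\gamma=0.9$ and about $33$ at $\gamma=0.99$. Part 1 allows different behavior policies, and it covers tabular features.

\section{Proof Sketch}\label{sec:sketch}

\textbf{Why averaging hurts.} Suppose that an agent meets a rare sample that multiplies its error by $w$. Alone, it pays $\log w$. Such a sample has probability $O(\alpha\gamma_c/w)$, so the expected cost is less than the gain $\alpha$ from the contraction. Under Markov noise the sample can persist for $K$ steps at little extra cost in probability. In TD-learning this happens because consecutive windows share their importance ratios. If $w\approx N^{1/K}$, the error of that agent grows by a factor of about $N$ within one round, and the server passes it on to every agent. Some agent has such a burst with probability about $N\cdot\alpha\gamma_c/N^{1/K}$ per round. This exceeds $\alpha$ when $\gamma_cN^{1-1/K}\gg1$.

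\textbf{Why tuning is costly.} A burst is harmful only for step sizes near one scale. Making $J$ scales unstable splits the budget $\E L\le\gamma_c$ into $J$ parts, so $J$ is at most of order $N^{1-1/K}$. An average over scales turns this into Theorem \ref{thm:slow}(1). In Example \ref{ex}, an excursion to state $0$ of length $g$ produces the weight $I^g$. Each length up to $n/2$ has probability of order $1/n$, so the example spreads the budget evenly.

\textbf{General problems.} If the update matrices have $p$ moments, a burst has probability $O((\alpha/N^{1/K})^p)$. Stability then follows from $N^{1-p/K}\alpha^p\ll\alpha$. The moments of the iterates are not controlled in this range. We therefore expand the logarithm of the norm of the matrix product, and bound the higher-order terms inside the logarithm.

\section{Conclusion}

The small step size in federated SA under Markov noise cannot be dispensed with. For operators that contract on average, federation multiplies the contraction factor by $\Gamma(N,K)$ in the worst case, and can raise the best convergence time from $O(1)$ to $\exp(\Theta(N^{1-1/K}))$. For off-policy TD-learning, the exponential dependence of the stability condition on $n$ can be traded for the factor $N^{-\vartheta(\kappa)+o(1)}$, and for no better power of $N$.

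These results are consistent with \cite{KSJM}, whose step sizes lie below our thresholds. The lower bounds concern local steps with plain averaging, and not all federated algorithms. The stability results are pathwise: at these step sizes even one agent need not be stable in mean square. We have not determined the steady-state error in the range of Theorem \ref{thm:sharp}(1).

\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

Appendix \ref{app:general} treats general federated SA. Appendix \ref{app:example} analyzes Example \ref{ex} and derives the lower bounds in Theorems \ref{thm:slow} and \ref{thm:sharp}. Appendix \ref{app:upper} proves the stability condition for general TD-learning problems.

\section{Analysis of Federated Stochastic Approximation}\label{app:general}

\subsection{Preliminaries}

Write $L^i_t=L^i(y^i_t)$ and define
\[
Q_r=\avg\ \prod_{t=rK}^{rK+K-1}(1-\alpha+\alpha L^i_t).
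\]
The map from $\theta_{rK}$ to $\theta_{(r+1)K}$ is $Q_r$-Lipschitz. By \eqref{eq:lambda},
\begin{equation}\label{eq:Q}
\lambda\le\frac1K\,\E\log Q_0 .
\end{equation}
Equality holds when $d=1$ and $G^i(\theta,y)=L^i(y)\theta$, because then $\Lip(F_r)=Q_0\cdots Q_{r-1}$.

\begin{lemma}\label{lem:psi}
Let $a=\alpha/(1-\alpha)$ and $\bar L^i=\frac1K\sum_{t<K}L^i_t$. Then $\lambda\le-\log(1+a)+\avg\E\,\psi(a\bar L^i)$.
\end{lemma}

\begin{proof}
We have $1-\alpha+\alpha L=(1+aL)/(1+a)$. By the inequality of arithmetic and geometric means,
\[
(1+a)^KQ_0\le1+\sum_{i=1}^N\frac{(1+a\bar L^i)^K-1}{N}\le\prod_{i=1}^N\Big(1+\frac{(1+a\bar L^i)^K-1}{N}\Big).
\]
Take logarithms and use \eqref{eq:Q}.
\end{proof}

Put $\nu=N^{1/K}$ and $B=N^{1-1/K}$. Apply Minkowski's inequality, in $L^K$ of the uniform measure on $N$ points, to the vector $(1,\dots,1)+(w,0,\dots,0)$. This gives $\big(1+((1+w)^K-1)/N\big)^{1/K}\le1+w/\nu$. Hence
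\begin{equation}\label{eq:mink}
\psi(w)\le N\log(1+w/\nu)\le Bw .
\end{equation}

\begin{lemma}\label{lem:int}
Let $K\ge2$ and $\chi(w)=(\psi(w)-w)_+$. Then $\int_0^\infty\chi(w)w^{-2}\,dw\le(4+\log K)B$.
\end{lemma}

\begin{proof}
Let $w_1=\nu-1$ if $\nu\ge2$, and $w_1=1/K$ otherwise. Since $\log(1+x)\le x$,
\[
\frac{\chi(w)}{w^2}\le\frac{(1+w)^K-1-Kw}{Kw^2},
\]
and the right side is non-decreasing in $w$. So the integral over $(0,w_1)$ is at most $((1+w_1)^K-1-Kw_1)/(Kw_1)$. In the first case this is at most $N/(Kw_1)\le2B/K\le B$. In the second case it is at most $e-2\le B$. By \eqref{eq:mink}, the integral over $(w_1,\nu)$ is at most $B\log(\nu/w_1)\le B\log(2K)$. The integral over $(\nu,\infty)$ is at most $B\int_1^\infty u^{-2}\log(1+u)\,du=2B\log2$. Adding the three bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gamma}}

\emph{Part 1.} If $N=1$, then $\E\log Q_0=K\,\E\log(1-\alpha+\alpha L^1_0)$. If $K=1$ or the noise is i.i.d., then $\E Q_0\le(1-\alpha+\alpha\gamma_c)^K$. In each case, \eqref{eq:Q} and Jensen's inequality give $\lambda\le\log(1-\alpha+\alpha\gamma_c)\le-(1-\gamma_c)\alpha$.

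\emph{Part 2.} Use Lemma \ref{lem:psi}, the bound $\psi(w)\le\Gamma w$, and $-\log(1+a)=\log(1-\alpha)\le-\alpha$.

\emph{Part 3.} Choose $w>0$ and $\eta\in(0,1)$ with $(1-\eta)^{K-1}\gamma_c\psi(w)/w>1$. Put $a=\alpha/(1-\alpha)$ and $q=a\gamma_c/w$, which is less than one for small $\alpha$. Let $y^i_t\in\{0,1\}$ be the chain that is redrawn from the Bernoulli$(q)$ law with probability $\eta$ at each step, and otherwise stays put. Its mixing time is $O(1/\eta)$. Let $G^i(\theta,y)=(w/a)y\theta$ and $b^i=0$. Then $\E L^i_0=\gamma_c$, and
\[
Q_0=(1-\alpha)^K\,\avg\prod_{t<K}(1+wy^i_t).
\]
The average on the right is always at least one. It is at least $\exp(K\psi(w)/N)$ if some agent has $y^i_t=1$ throughout the round. This event has probability at least $1-(1-q(1-\eta)^{K-1})^N$. Since \eqref{eq:Q} is an equality here, as $\alpha\to0$ we get
\[
\lambda\ge\alpha\Big(-1+(1-\eta)^{K-1}\gamma_c\frac{\psi(w)}{w}+o(1)\Big)>0 .
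\]

\emph{Part 4.} The upper bound is \eqref{eq:mink}. At $w=e\nu-1$ we have $\psi(w)\ge N$, which gives the lower bound. Next,
\[
\psi(w)=w+\frac{(N-1)(K-1)-1}{2N}\,w^2+O(w^3),
\]
so $\Gamma>1$ if $(N-1)(K-1)\ge2$. If $N=1$ or $K=1$, then $\Gamma\le B=1$. If $N=K=2$, then $\psi(w)=\log(1+w+w^2/2)\le w$. \qed

\subsection{Proof of Theorem \ref{thm:slow}(1)}

Let $f(a)=\avg\E\chi(a\bar L^i)/a$. By Lemma \ref{lem:psi} and $\log(1+a)\ge a-a^2/2$,
\[
\lambda/a\le-(1-\gamma_c)+a/2+f(a).
\]
Tonelli's theorem, the substitution $w=a\bar L^i$ and Lemma \ref{lem:int} give
\[
\int_0^\infty f(a)\,\frac{da}{a}=\Big(\avg\E\bar L^i\Big)\int_0^\infty\frac{\chi(w)}{w^2}\,dw\le(4+\log K)B .
\]
Put $a_0=(1-\gamma_c)/2$ and $\Delta=4(4+\log K)B/(1-\gamma_c)$. The interval $[a_0e^{-\Delta},a_0]$ has measure $\Delta$ under $da/a$. It therefore contains a point $a$ with $f(a)\le(1-\gamma_c)/4$. At the step size $\alpha=a/(1+a)\le1/3$, we obtain $\lambda\le-(1-\gamma_c)a/2\le-\frac14(1-\gamma_c)^2e^{-\Delta}$. \qed

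\section{Analysis of the Two-State Example}\label{app:example}

\subsection{Auxiliary lemmas}

By \eqref{eq:L}, equality holds in \eqref{eq:Q} for Example \ref{ex}.

\begin{lemma}\label{lem:mono}
In Example \ref{ex}, $\lambda$ is non-decreasing in $N$.
\end{lemma}

\begin{proof}
The variable $Q_0$ is an average of $N$ positive i.i.d.\ variables. An average of $N+1$ such variables is the mean of its $N+1$ leave-one-out averages. The claim follows from the concavity of the logarithm.
\end{proof}

\begin{lemma}\label{lem:burst}
Let $2\le k\le n/4$ and $1\le g\le n-k$. There is an event $E^i(t,k,g)$, determined by the trajectory of agent $i$ at times $t,\dots,t+n+k-1$, on which $L^i_s=\gamma^nI^g$ for $s=t,\dots,t+k-1$. Given any past with $S^i_t=1$, its probability is at least
\[
\frac{n-k-g+1}{4n^2}\,I^{-g}.
\]
\end{lemma}

\begin{proof}
Let the event be that, during these times, the state is $1$ except on one interval of $g$ consecutive times contained in $[t+k,t+n-1]$, and that the first action is played throughout this interval. Then for each $s\in[t,t+k-1]$ we have $S^i_s=S^i_{s+n}=1$ and $W^i_s=I^g$.

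The interval has $n-k-g+1$ possible positions. Each requires two flips among $n+k-1$ transitions, and so has probability $n^{-2}(1-1/n)^{n+k-3}$. Since $n+k-3\le\frac54(n-1)$, we have $(1-1/n)^{n+k-3}\ge e^{-5/4}\ge1/4$. The actions contribute the factor $I^{-g}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}

Let $\alpha\in[\alpha_*,1/2]$. By Lemma \ref{lem:mono}, it suffices to prove instability for $N=N_0$. Let $g$ be the least integer with $\alpha\gamma^nI^g\ge eN^{1/K}$. Then $1\le g\le\bar g$ and $I^{-g}\ge\alpha\gamma^n/(eIN^{1/K})$. Let $q=\PP(E^i(0,K,g))$. Since $\PP(S^i_0=1)=1/2$, Lemma \ref{lem:burst} gives
\[
Nq\ge\frac{(n-K-\bar g+1)\,\gamma^nN^{1-1/K}}{8e\,I\,n^2}\,\alpha\ge\frac{44}{8e}\,\alpha>2\alpha .
\]
If $E^i(0,K,g)$ occurs for some $i$, then $Q_0\ge(\alpha\gamma^nI^g)^K/N\ge e^K$. In all cases $Q_0\ge(1-\alpha)^K\ge e^{-2\alpha K}$. Put $P_0=(1-q)^N>0$. Since $1/P_0\ge1+Nq$,
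\[
\lambda\ge(1-P_0)-2\alpha P_0\ge P_0(Nq-2\alpha)>0 .
\]
For $\alpha<\alpha_*$ and any $N$, the bound $Q_0\ge e^{-2\alpha K}$ gives $\lambda\ge-2\alpha_*$. \qed

\subsection{Proofs of Theorem \ref{thm:slow}(2) and Theorem \ref{thm:sharp}(2)}

For Theorem \ref{thm:slow}(2), let $B=N^{1-1/K}\ge2816K$ and $n=\lfloor B/704\rfloor\ge4K$. Take Example \ref{ex} with $I=2$ and $\gamma=2^{-1/n}$, so that $\gamma_c=3/4$. With $\bar g=\lfloor n/2\rfloor$ we have $n-K-\bar g+1\ge n/4$, so Theorem \ref{thm:const} applies with $N_0=N$. Since $N^{1/K}\le B$, every step size satisfies
\[
\lambda\ge-4eB\,2^{-\lfloor n/2\rfloor}\ge-Ce^{-cB}.
\]

For Theorem \ref{thm:sharp}(2), note that $K>\kappa>1$. Let $n$ be the largest integer with $44In^2\gamma^{-n}\le N^{1-1/K}$. Then $n=\Theta(\log N)$. For large $N$ we have $n\ge4K$ and $\gamma^n\le1/4$, so Example \ref{ex} satisfies Assumption \ref{ass:mdp} with $\omega=1/2$ and $\tau=n$. Theorem \ref{thm:const} applies with $\bar g=n-K$ and $N_0=N$, and gives
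\[
\alpha_*=eI^KN^{1/K}(\gamma I)^{-n}=eI^KN^{1/K}(\gamma^n)^{1/(\kappa-1)}.
\]
By the maximality of $n$, we have $\gamma^n\le44I(n+1)^2\gamma^{-1}N^{-(1-1/K)}$. The claim follows because
\[
\frac1K-\frac{1-1/K}{\kappa-1}=-\vartheta(\kappa).\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:finite}}

Let $D=K\lceil3n/K\rceil$, so that $3n\le D\le3n+K$ and $D\alpha_0\le1/2$. Block $j$ consists of the steps $jD,\dots,(j+1)D-1$, and is a union of rounds. Let $a_j$ be the smallest step size in block $j$. Call the block \emph{active} if $a_j\ge\alpha_*$. Let $\mathcal F_j$ be generated by all trajectories up to time $jD$.

\emph{Step 1: bursts in an active block.} Let $g$ be the least integer with $a_j\gamma^nI^g\ge e\sqrt{N_0}$. Then $1\le g\le n/2$ and $I^{-g}\ge a_j\gamma^n/(eI\sqrt{N_0})$. The block contains $\lfloor D/(3n)\rfloor\ge D/(6n)$ disjoint slots of length $3n$. In a slot that starts at time $s$, fix $t\in\{s+n,s+n+1\}$ such that the steps $t$ and $t+1$ lie in the same round. This is possible since $K\ge2$. Say that agent $i$ \emph{succeeds} in the slot if $E^i(t,2,g)$ occurs. This event is determined within the slot.

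Given the past up to time $s$, we have $S^i_t=1$ with probability at least $\frac12(1-(1-2/n)^n)\ge2/5$. Also $n-1-g\ge3n/8$. By Lemma \ref{lem:burst}, the conditional probability of success is at least $I^{-g}/(27n)$. Fix any set of $N_0$ agents. Given $\mathcal F_j$, the probability that none of them succeeds in the block is at most
\begin{equation}\label{eq:fail}
\exp\Big(-N_0\cdot\frac{D}{6n}\cdot\frac{a_j\gamma^n}{27e\,I\,n\sqrt{N_0}}\Big)\le e^{-6Da_j}.
\end{equation}

\emph{Step 2: the gain of a block.} We have $1-\alpha_t+\alpha_tL\ge e^{-2\alpha_t}(1+\alpha_tL)$. So round $r$ multiplies the common iterate by at least $\exp(-2\sum_t\alpha_t)\,\tilde Q_r$, where
\[
\tilde Q_r=\avg\prod_t(1+\alpha_tL^i_t)\ge1
\]
and $t$ ranges over the round. For an active block, put $X^i_j=e^2N_0$ if agent $i$ succeeds in it, and $X^i_j=1$ otherwise. A success makes the product of that agent at least $e^2N_0$ in one round. Hence, with $r$ ranging over the rounds of the block,
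\[
\prod_r\tilde Q_r\ge1+\sum_r(\tilde Q_r-1)\ge\avg X^i_j=:X_j .
\]

\emph{Step 3: a supermartingale.} The variable $X_j$ is the mean of the averages of $X^i_j$ over all sets of $N_0$ agents. Each such average is at least one, and it is at least $e^2$ if an agent in the set succeeds. Put $x=3Da_j\le3/2$. By the convexity of $u\mapsto1/u$ and \eqref{eq:fail},
\[
\E[1/X_j\mid\mathcal F_j]\le1-(1-e^{-2})(1-e^{-2x})\le e^{-x}.
\]
The last step uses $(1-e^{-2})(1+e^{-3/2})\ge1$. Therefore
\[
Z_J=\prod_{j<J,\ j\text{ active}}\frac{e^{3Da_j}}{X_j}
\]
is a nonnegative $(\mathcal F_J)$-supermartingale with $Z_0=1$. By Ville's maximal inequality, $\sup_JZ_J\le1/\delta$ with probability at least $1-\delta$.

\emph{Step 4: conclusion.} Let $t$ lie in block $J$, and put $\sigma_J=\sum_{j<J,\ j\text{ active}}Da_j$. The step sizes in block $j+1$ are at most $a_j$, so $\sum_{s<t}\alpha_s\le\frac12+\sigma_J+\alpha_*t$. All local iterates are positive, so each step in the unfinished block multiplies $v_s$ by at least $e^{-2\alpha_s}$. Together with Step 2, this gives
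\[
v_t\ge\exp\Big(-2\sum_{s<t}\alpha_s\Big)\frac{e^{3\sigma_J}}{Z_J}\ge\frac{e^{-1-2\alpha_*t}}{Z_J}.
\]
This proves the first claim. If $\alpha_t\equiv\alpha\ge\alpha_*$, every block is active, and the first inequality gives $v_{JD}\ge e^{\alpha JD}/Z_J$. Since $\sup_JZ_J<\infty$ almost surely, $\lambda\ge\alpha$. \qed

\subsection{Proof of Corollary \ref{cor}}

\emph{Part 1.} If $N=1$ or $K=1$, then $v_T=\prod_{t<T}\big(1-\alpha+\alpha\avg L^i_t\big)$. By \eqref{eq:L}, $\log v_T\le-\alpha(Y_1-Y_2)$, where
\[
Y_1=\avg\sum_{t<T}S^i_t,\qquad Y_2=\gamma^n\,\avg\sum_{t<T}W^i_tS^i_t .
\]
The state chain has autocorrelation $(1-2/n)^k$ at lag $k$. So $\E Y_1=T/2$ and $\mathrm{Var}(Y_1)\le Tn/4$, and Chebyshev's inequality gives $\PP(Y_1<T/4)\le4n/T\le0.05$. Next, $\E Y_2=\gamma^nT/2\le e^{-5}T/2$, and Markov's inequality gives $\PP(Y_2>T/8)\le4e^{-5}<0.05$. Outside these two events, $0<v_T\le e^{-\alpha T/8}\le\epsilon$.

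For $K=1$, the law of large numbers and bounded convergence give $\E v_T^2\to(1-\alpha+\alpha\E L^1_0)^{2T}$ as $N\to\infty$. This limit is at most $e^{-\alpha T/2}$, since $\E L^1_0\le3/4$.

\emph{Part 2.} For $\gamma\ge1/2$ we have $\gamma^H\ge1/4$, so $\gamma^n\ge2^{-11}$. In Theorem \ref{thm:finite} we then have $N_0=O(H^4)$ and $1/\alpha_*=\Omega(2^{5H/2}/H^2)=\Omega(4^H)$. Take $\delta=0.1$. \qed

\section{Stability of Federated Off-Policy TD-Learning}\label{app:upper}

We prove Theorem \ref{thm:sharp}(1). Here $\|\cdot\|$ is the spectral norm, $p\in(1,\kappa)$ and $p'=\min\{p,2\}$.

\subsection{Preliminaries}

The linear part of \eqref{eq:td} is $\Id+\alpha M^i_t$, where
\[
M^i_t=\phi(S^i_t)\sum_{l=0}^{n-1}\gamma^l\Big(\prod_{j=t}^{t+l}\rho^i_j\Big)\big(\gamma\phi(S^i_{t+l+1})-\phi(S^i_{t+l})\big)^\top .
\]
Given the past and the current state, each ratio $\rho$ has mean one, and $\rho^p$ has mean at most $I^{p-1}$. The condition $p<\kappa$ gives $\gamma I^{1-1/p}<1$. By Minkowski's inequality,
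\begin{equation}\label{eq:mom}
\big(\E\|M^i_t\|^p\big)^{1/p}\le\Lambda:=\frac{2I}{1-\gamma I^{1-1/p}} .
\end{equation}
In expectation the sum telescopes, and $\E M^i_t=-\Sigma_i+\gamma^n\,\E_{S\sim\mu^i}\big[\phi(S)\,((P^\pi)^n\phi)(S)^\top\big]$, where $P^\pi$ is the transition matrix of $\pi$. The second term has norm at most $\gamma^n\le\omega/2$. Since $\omega\Id\preceq\Sigma_i\preceq\Id$,
\begin{equation}\label{eq:drift}
\|\Id+u\,\E M^i_t\|\le1-u\omega/2\qquad\text{for }u\in[0,1].
\end{equation}

\begin{lemma}\label{lem:erg}
There is $C_0=C_0(\gamma,I,\omega)\ge1$ such that $\E\big\|\sum_{t<D}(M^i_t-\E M^i_t)\big\|\le\omega D/4$ for all $D\ge C_0\tau$.
\end{lemma}

\begin{proof}
Choose an integer $m\ge1$ with $4\gamma^m/(1-\gamma)\le\omega/8$. The terms of $M^i_t$ with $l\ge m$ have total expected norm at most $2\gamma^m/(1-\gamma)$. After centering and summing over $t$, they contribute at most $\omega D/8$.

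Let $Y_t$ be the centered sum of the remaining terms. It depends on the trajectory at times $t,\dots,t+m$, and its Frobenius norm is at most $\beta=4mI^m$. For $k\ge m$, mixing gives $|\E\langle Y_t,Y_{t+k}\rangle|\le2\beta^2\,2^{-\lfloor(k-m)/\tau\rfloor}$. Hence $\E\|\sum_{t<D}Y_t\|_F^2\le2D\beta^2(m+4\tau)$. This is at most $(\omega D/8)^2$ if $C_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:h}
Let $h(u)=(1+u/K)^K-1-u$. For all $u\ge0$,
\[
N\log\big(1+h(u)/N\big)\le u^{p'}+2^pN^{(1-p/K)_+}u^p .
\]
\end{lemma}

\begin{proof}
The left side is at most $h(u)$. If $u\le1$, then $h(u)\le u^2\le u^{p'}$. If $u>1$ and $K\le p$, then $h(u)\le(2u)^p$.

Now let $u>1$ and $K>p$, and put $z=(1+u/K)^K/N\ge h(u)/N$. We show that $\log(1+h(u)/N)\le N^{-p/K}(2u)^p$ by considering three cases.
\begin{itemize}
\item If $z\le1$, then $\log(1+z)\le z^{p/K}\le N^{-p/K}(2u)^p$.
\item If $u>K$, then $\log(1+z)\le\frac Kp\log(1+z^{p/K})\le KN^{-p/K}(2u/K)^p\le N^{-p/K}(2u)^p$.
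\item If $z>1$ and $u\le K$, then $N^{1/K}<2$, and $\log(1+h(u))\le u\le N^{-p/K}(2u)^p$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(1)}

Let $D=K\lceil C_0\tau/K\rceil\le C_0(K+\tau)$. We take $c\le1/C_0$, so that $\alpha D\le1$. Let $\mathbf Q$ be the linear part of $F_{D/K}$. By \eqref{eq:lambda}, $\lambda\le\E\log\|\mathbf Q\|/D$. For the rounds $r<D/K$, with $t$ ranging over round $r$, define
\[
U^i_r=\alpha\sum_t\|M^i_t\|,\qquad q_r=\avg\prod_t\big(1+\alpha\|M^i_t\|\big),\qquad e_r=q_r-1-\avg U^i_r\ \ge0 .
\]
Also put
\[
U=\avg\sum_rU^i_r,\qquad V=\sum_r\log(1+e_r),\qquad \mathbf P=\Id+\frac\alpha N\sum_{i=1}^N\sum_{t<D}M^i_t .
\]

\emph{Step 1: a pathwise expansion.} Since $q_r\le(1+\avg U^i_r)(1+e_r)$, we have $\|\mathbf Q\|\le\prod_rq_r\le e^{U+V}$. The matrix $\mathbf Q$ is a polynomial in the $M^i_t$ with nonnegative coefficients, and its part of degree at most one is $\mathbf P$. Bounding each remaining monomial by the product of the norms gives
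\[
\|\mathbf Q-\mathbf P\|\le\prod_rq_r-1-U\le e^{U+V}-1-U.
\]
We claim that
\begin{equation}\label{eq:path}
\log\|\mathbf Q\|\le\|\mathbf P\|-1+3V+4\min\{U,U^2\}.
\end{equation}
If $U+V\le1$, then $e^{U+V}-1-U\le V+(U+V)^2\le3V+2U^2$, and \eqref{eq:path} follows from $\log\|\mathbf Q\|\le\|\mathbf Q\|-1$. If $U+V>1$, use $\|\mathbf P\|\ge1-U$ to get
\[
\log\|\mathbf Q\|\le U+V\le\|\mathbf P\|-1+2U+V.
\]
When $U\ge1/2$, we have $2U\le4\min\{U,U^2\}$. When $U<1/2$, we have $2U\le2V$. This proves \eqref{eq:path}.

\emph{Step 2: expectations.} By \eqref{eq:drift} with $u=\alpha D$ and Lemma \ref{lem:erg}, we have $\E\|\mathbf P\|-1\le-\alpha D\omega/4$. Put $x=\alpha D\Lambda$. By \eqref{eq:mom}, both $U$ and $\sum_rU^i_r$ have $L^p$ norm at most $x$. So $\E\min\{U,U^2\}\le\E U^{p'}\le x^{p'}$.

By the inequality of arithmetic and geometric means, $e_r\le\avg h(U^i_r)$. Hence $\log(1+e_r)\le\sum_i\log(1+h(U^i_r)/N)$. Apply Lemma \ref{lem:h}, and use $\sum_r(U^i_r)^s\le(\sum_rU^i_r)^s$ for $s\ge1$. This gives $\E V\le x^{p'}+2^pN^{(1-p/K)_+}x^p$. Substituting these bounds in \eqref{eq:path}, we obtain
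\[
\E\log\|\mathbf Q\|\le-\frac{\alpha D\omega}{4}+\alpha D\Lambda\Big(7x^{p'-1}+3\cdot2^p\,N^{(1-p/K)_+}x^{p-1}\Big).
\]

\emph{Step 3: the step size.} By hypothesis, $x\le cC_0\Lambda N^{-\vartheta(p)}$. Also $(p-1)\vartheta(p)=(1-p/K)_+$. So the expression in parentheses is at most
\[
7(cC_0\Lambda)^{p'-1}+3\cdot2^p(cC_0\Lambda)^{p-1}.
\]
Choose $c=c(\gamma,I,\omega,p)$ so that this is at most $\omega/(8\Lambda)$. Then $\lambda\le-\alpha\omega/8$. \qed

\end{document}
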